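# Measuring a Priori Voting Power with Equal Weights: Hardness and a Quota Threshold on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colley, Delemazure and Gilbert extended the Penrose-Banzhaf measure to elections in which voters delegate at random along a network. They proved it #P-hard for linearly bounded weights. We study it when all $n$ voters have weight one. Fix a rational quota $q\in[1/2,1)$, and suppose that voters of some out-degree $d\ge2$ delegate with positive probability. We prove that the measure is #P-hard already on planar proxy voting networks of bounded degree. We then find a threshold for multiplicative approximation at $q^*=(1+\bar p)/2$, where $\bar p$ is the supremum of the delegation probabilities. For $q<q^*$, approximation within a factor $\exp(n^{1-\varepsilon})$ is NP-hard on general proxy voting networks. For $q>q^*$, there is a fully polynomial randomised approximation scheme on all acyclic networks. The scheme rests on a Lee–Yang circle theorem for the number of supporters.

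## 1 Introduction

The Penrose-Banzhaf measure of a voter is the probability that her vote decides an election in which everybody else votes at random. In weighted voting games, its computational difficulty comes from the weights. It is #P-hard in general [Prasad and Kelly, 1990], but easy when the weights are polynomially bounded [Matsui and Matsui, 2000].

Colley, Delemazure and Gilbert [2023] extended the measure to Proxy Voting (PV) and Liquid Democracy (LD), where a voter may pass her vote to a neighbour in a digraph. Their Theorem 2 states that this LD Penrose-Banzhaf measure is #P-hard for weights linear in the number of voters. The reduction uses a voter heavy enough to dictate the outcome, long delegation chains, cycles and unbounded degrees. They also give an additive approximation, and pseudo-polynomial algorithms for complete and complete bipartite digraphs. Their work leaves open whether the measure is hard under "one person, one vote", and whether it can be approximated with small relative error.

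**Our contribution.** We answer both questions for unit weights and a fixed rational quota $q\in[1/2,1)$. Items 1 and 2 assume that voters of some out-degree $d\geq 2$ may delegate. Let $q^*=(1+\bar p)/2$, where $\bar p$ is the supremum of the delegation probabilities.

1. The measure is #P-hard on planar proxy networks of bounded degree (Theorem 1). Thus none of the four features of the earlier reduction is needed. When all delegation partitions are equally likely, maximum degree three suffices.
2. If $q<q^*$, it is NP-hard to approximate the measure within a factor $\exp(n^{1-\varepsilon})$ on proxy networks of bounded out-degree (Theorem 2). This range includes simple majority.
3. If $q>q^*$, the measure of every voter in every acyclic network has a fully polynomial randomised approximation scheme (Theorem 3).

Acyclicity cannot be removed from item 3 in general, unless NP = RP (Proposition 1). We do not settle approximation at $q=q^*$.

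### Related Work

**Voting power with delegations.** The closest work is that of Colley et al. [2023], and we know of no later improvement of their hardness theorem. Zhang and Grossi [2021] define a Banzhaf index for a given delegation graph. Grossi et al. [2026] avoid the intractability of such indices by measuring expected voting weight instead. Random delegations also resemble the linear threshold model, whose expected spread is #P-hard in general and easy on acyclic digraphs [Chen et al., 2010]. Criticality depends on the whole distribution of the tally, and it stays hard without cycles.

**Counting and approximate counting.** Our exact reduction uses interpolation in the manner of Vadhan [2001]. Thresholds for approximating one coefficient of a partition function were found by Davies and Perkins [2021] for independent sets, and by Carlson et al. [2022] for the Ising model, both on graphs of bounded degree. From these papers and Jain et al. [2022] we take the plan of tilting the distribution and deriving a local limit estimate from the location of complex zeros. Carlson et al. also obtain their hardness result from a cut problem.

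**Tools from the Ising model.** Our circle theorem is an analogue of that of Lee and Yang [1952], proved by eliminating variables in the tradition of Asano [1970] and Lieb and Sokal [1981]. Our sampler adapts the subgraph expansion and canonical paths of Jerrum and Sinclair [1993]; see McQuillan [2013] for a general framework. The passage from subgraphs back to votes follows the coupling idea of Grimmett and Janson [2009].

## 2 Model

We use the model of Colley et al. [2023]. A *network* is a digraph $G=(V,E)$ on $n$ voters, without loops or parallel arcs. In a *delegation partition*, each voter votes in favour, votes against, or delegates to an out-neighbour. Following the delegations gives each voter $v$ a final vote $X_v\in\{-1,0,1\}$, where $0$ means that her delegation runs into a cycle.

Let $Y$ and $Y^-$ be the numbers of final votes $1$ and $-1$. The rule $W_q$ accepts the proposal iff $Y>q(Y+Y^-)$. Throughout, $q\in[1/2,1)$ is a fixed rational number. On an acyclic network nobody abstains, so the proposal is accepted iff
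$$Y\ge t:=\lfloor qn\rfloor+1 .$$

A *proxy network* consists of *delegators* and *proxies*, and every arc goes from a delegator to a proxy. A delegator need not be joined to all proxies.

### 2.1 Modelling a priori voting power

A *delegation rule* is a fixed function $p:\mathbb N\to\mathbb Q\cap[0,1]$ with $p(0)=0$, such that $p(d)$ is computable in time polynomial in $d$. Voters act independently. A voter $v$ of out-degree $d_v$ delegates to each out-neighbour $u$ with probability $P_{vu}=p(d_v)/d_v$, and otherwise casts a uniformly random vote. We set $P_{vu}=0$ on non-arcs.

We call $p$ *branching* if $p(d)>0$ for some $d\ge2$, and write
$$\bar p=\sup_d p(d),\qquad q^*=\frac{1+\bar p}{2}.$$
Under *global uniformity*, all delegation partitions are equally likely. Then $p(d)=d/(d+2)$ and $q^*=1$.

**Definition 1.** Voter $i$ is *critical* if, the other actions being fixed, the proposal is accepted when she votes in favour and rejected when she votes against. Her *LD Penrose-Banzhaf measure* $\mathcal M_i=\mathcal M^{ld}_i(W_q,G)$ is the probability that she is critical.

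In an acyclic network, an isolated voter is critical iff exactly $\lfloor qn\rfloor$ of the others are in favour.

**Example 1.** Let $p(1)=1/2$. Take one proxy, $n-2$ delegators joined to her, and an isolated voter $i$. Depending on the proxy's vote, the fraction of supporters concentrates at $3/4$ or at $1/4$. By Hoeffding's inequality, $\mathcal M_i=e^{-\Omega(n)}$ for every $q\neq3/4$. An additive approximation may therefore simply return zero.

An *approximation within a factor* $R$ is a number in $[\mathcal M_i/R,\,R\mathcal M_i]$. A *fully polynomial randomised approximation scheme* (FPRAS) finds one with $R=e^\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$. Implicit constants may depend on $p$ and $q$.

## 3 Hardness of computation

Both of our main reductions use one gadget. Fix $d\ge2$ with $p(d)>0$, and put $\gamma=p(d)/d\in(0,1/2]$. A *link* between two proxies $u,v$ consists of a new delegator $e$ and $d-2$ new *private* proxies. The out-neighbours of $e$ are $u$, $v$ and the private proxies $w$. Hence
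$$\mathbb E[X_e\mid\text{votes of the proxies}]=\gamma\Big(X_u+X_v+\sum_w X_w\Big).\tag{1}$$

The next lemma replaces heavy voters by isolated ones.

**Lemma 1.** *Let $H$ be an acyclic network on $h$ voters. The distribution of $Y$ in $H$ can be computed in polynomial time from $O(h)$ values of the measure. Each is the measure of an isolated voter in a network obtained from $H$ by adding $O(h)$ isolated voters.*

**Theorem 1.** *Let $p(d)>0$ for some $d\ge2$. For every rational $q\in[1/2,1)$, computing $\mathcal M^{ld}_i(W_q,G)$ is #P-hard under Turing reductions. This holds even on planar proxy networks in which delegators have out-degree $d$ and proxies have in-degree at most three.*

The idea is that Lemma 1 gives access to
$$Z_G(y)=\mathbb E\prod_{v\in V}(1+yX_v)=\mathbb E\big[(1+y)^Y(1-y)^{n-Y}\big]\tag{2}$$
for acyclic $G$. When the edges of a graph are replaced by links, this is the partition function of a two-spin system. One interpolation removes the degree bound, and a second counts independent sets. Complete proofs of all results are in the Appendix.

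## 4 Proxy voting below the threshold

Below $q^*$, even a very rough estimate is out of reach. We need the following moderate deviation estimate.

**Lemma 2.** *Fix $b\geq 1$ and $\alpha>0$. Let $S$ be the sum of $\nu$ votes in $\{-1,1\}$, divided into independent blocks of at most $b$ votes. Suppose that at least $\alpha\nu$ blocks consist of one uniformly random vote. For an integer $\tau\equiv\nu\pmod2$, put $\delta=|\tau-\mathbb ES|$. Then $\mathbb P(S=\tau)\le e^{-\delta^2/(2b\nu)}$. If $\delta\le\alpha\nu/3$ and $\nu$ is large, then*
$$\ln\mathbb P(S=\tau)=-\frac{\delta^2}{2\operatorname{Var}S}+O\Big(\frac{\delta^3}{\nu^2}+\ln\nu\Big).$$

**Theorem 2.** *Let $p$ be branching, let $q\in[1/2,q^*)$ be rational, and fix $\varepsilon\in(0,1)$. Approximating $\mathcal M_i^{ld}(W_q,G)$ within a factor $\exp(n^{1-\varepsilon})$ is NP-hard, even on proxy networks of bounded out-degree.*

The reduction has one proxy for each vertex of a graph. However these proxies vote, the expected tally misses the quota. An isolated voter is thus critical only after an unusual fluctuation, which is most likely when the variance is largest. A link has larger variance when its two ends disagree, so the measure reveals the size of a maximum cut.

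The exponent is nearly optimal when $\bar p<1$. In that case a single partition without delegations shows that $((1-\bar p)/2)^n\le\mathcal M_i\le1$, so a factor $e^{O(n)}$ is trivial.

## 5 Liquid democracy with an acyclic digraph

We now allow delegation chains of any length and voters of any degree. For $0<y<1$, put $z=(1+y)/(1-y)$. The *tilted law* on delegation partitions $D$ is
$$\mathbb P_y(D)=\frac{\mathbb P(D)\,(1+y)^Y(1-y)^{n-Y}}{Z_G(y)}\ \propto\ \mathbb P(D)\,z^Y .$$
A circle theorem shows that every fixed tilt concentrates the tally.

**Lemma 3.** *On an acyclic network, all complex zeros of the polynomial $\zeta\mapsto\mathbb E\,\zeta^Y$ lie on the unit circle. Consequently, $\operatorname{Var}_yY\le nz/(z-1)^2$.*

To sample from $\mathbb P_y$, let $\Omega$ be the set of maps $f:V\to V$ such that, for each $v$, either $f(v)=v$ or $P_{vf(v)}>0$. We identify $f$ with the set of arcs $(v,f(v))$ with $f(v)\ne v$. Let $\partial f$ be the set of voters incident to an odd number of these arcs, and define
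$$\omega_y(f)=y^{|\partial f|}\prod_{v:\,f(v)\ne v}P_{vf(v)}.$$

**Lemma 4.** *Let $G$ be acyclic and let $y\in(0,1]$ be rational. Then $Z_G(y)=\sum_{f\in\Omega}\omega_y(f)$. The law $\pi_y=\omega_y/Z_G(y)$, and for $y<1$ the law $\mathbb P_y$, can be sampled within total variation distance $\delta$ in time polynomial in the input size, $1/y$ and $\ln(1/\delta)$.*

The quota enters in the next lemma. Above $q^*$, the tilt that moves the expected tally to $t$ is bounded away from zero.

**Lemma 5.** *Let $q>q^*$. There are constants $0<y_-<y_+<1$ and $c>0$ with the following property. For every sufficiently large acyclic network and every voter $i$, there is $y^*\in[y_-,y_+]$ such that*
$$\mathbb P_y(X_i=1,\ Y=t)\ge c/\sqrt n\qquad\text{whenever }|y-y^*|\le1/n .$$

Importance sampling then gives the algorithm.

**Theorem 3.** *For every delegation rule and every rational $q\in(q^*,1)$, there is an FPRAS for $\mathcal M_i^{ld}(W_q,G)$ on acyclic networks.*

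Together, Theorems 2 and 3 locate the threshold.

**Corollary 1.** *Assume NP $\ne$ RP. Let $p$ be branching and let $q\in[1/2,1)$ be rational, with $q\ne q^*$. The measure under $W_q$ has an FPRAS on acyclic networks iff $q>q^*$.*

For instance, suppose that every voter who can delegate does so with probability $1/2$. Then a two-thirds quota is inapproximable, while a four-fifths quota admits an FPRAS on acyclic networks. Under global uniformity, every rational quota in $[1/2,1)$ is inapproximable.

Cycles change the picture because they create abstentions.

**Proposition 1.** *There is $\eta_0>0$ with the following property. Let $p(d)=1-\eta$ for all $d\ge1$, with $\eta\in(0,\eta_0]$ rational. For every rational $q\in(1/2,1)$, approximating $\mathcal M_i^{ld}(W_q,G)$ within a factor $2$ on arbitrary networks is NP-hard.*

## 6 Conclusion

For branching delegation rules, the hardness of the LD Penrose-Banzhaf measure needs neither weights nor transitive delegation. With unit weights on acyclic networks, its approximability changes at the quota $(1+\bar p)/2$. Three cases remain open: approximation at this critical quota, approximation below it when in-degrees are bounded, and approximation above it on networks with cycles when delegation is infrequent.

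## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.
- T. Asano. Lee–Yang theorem and the Griffiths inequality for the anisotropic Heisenberg ferromagnet. *Phys. Rev. Lett.* 24, 1970.
- C. Carlson, E. Davies, A. Kolla and W. Perkins. Computational thresholds for the fixed-magnetization Ising model. *STOC*, 2022.
- W. Chen, Y. Yuan and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. *ICDM*, 2010.
- M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.* 354, 2006.
- R. Colley, T. Delemazure and H. Gilbert. Measuring a priori voting power – taking delegations seriously. arXiv:2301.02462, 2023. Conference version in *IJCAI*, 2023.
- E. Davies and W. Perkins. Approximately counting independent sets of a given size in bounded-degree graphs. arXiv:2102.04984, 2021.
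- M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
- G. Grimmett and S. Janson. Random even graphs. *Electron. J. Combin.* 16, 2009.
- D. Grossi, A. Nitsche, G. Papasotiropoulos, O. Skibski, P. Skowron and T. Wąs. Power in liquid democracy: a network centrality approach. arXiv:2608.13188, 2026.
- V. Jain, W. Perkins, A. Sah and M. Sawhney. Approximate counting and sampling via local central limit theorems. *STOC*, 2022.
- M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.
- T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions II. *Phys. Rev.* 87, 1952.
- E. Lieb and A. Sokal. A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.* 80, 1981.
- T. Matsui and Y. Matsui. A survey of algorithms for calculating power indices of weighted majority games. *J. Oper. Res. Soc. Japan* 43, 2000.
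- C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.
- K. Prasad and J. Kelly. NP-completeness of some problems concerning voting games. *Int. J. Game Theory* 19, 1990.
- A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.
- S. Vadhan. The complexity of counting in sparse, regular, and planar graphs. *SIAM J. Comput.* 31, 2001.
- M. Xia, P. Zhang and W. Zhao. Computational complexity of counting problems on 3-regular planar graphs. *Theoret. Comput. Sci.* 384, 2007.
- Y. Zhang and D. Grossi. Power in liquid democracy. *AAAI*, 2021.

## A Appendix: Omitted Proofs

We use the following standard consequence of Stirling's formula.

**(B)** Fix $A,\rho_0>0$. If $K$ is large, $\rho\in[\rho_0,1-\rho_0]$, and $j$ is an integer with $|j-\rho K|\le A\sqrt K$, then $\mathbb P(\mathrm{Bin}(K,\rho)=j)=\Omega(1/\sqrt K)$.

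### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let $a_j$ be the probability that $H$ has $j$ supporters, and put
$$F(N,s)=\sum_j a_j\binom N{s-j},\qquad s_N=\lfloor q(h+N+1)\rfloor .$$
If we add $N+1$ isolated voters, each of them has measure $2^{-N}F(N,s_N)$. Since $0<q<1$, we have $s_N-s_{N-1}\in\{0,1\}$, and we can choose $L=O(h)$ with $h\le s_L\le L$. We query the measure for $N=0,\dots,L$.

We compute $F(N,\cdot)$ on the integer interval $I_N=[s_L-(L-N),\,s_L]$ by downward induction on $N$. For $N=L$, this is one queried value. Suppose that $F(N,\cdot)$ is known on $I_N$. Pascal's rule
$$F(N,s)=F(N-1,s)+F(N-1,s-1)$$
gives the sum of every two consecutive entries of $F(N-1,\cdot)$ on $I_{N-1}$. One entry is known, because $s_{N-1}\in I_{N-1}$. The others follow by subtraction. Finally, $I_0\supseteq[0,h]$ and $F(0,s)=a_s$. ∎

**Proof of Theorem 1.** Counting vertex covers, equivalently independent sets, in 3-regular planar bipartite graphs is #P-complete [Xia et al., 2007]. We reduce from this problem in three steps.

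*Step 1: a two-spin system.* For a loopless multigraph $\Gamma$, let $G(\Gamma)$ have a proxy for each vertex and a link for each edge. By (1), a link between $u$ and $v$ satisfies
$$\mathbb E\Big[\big(1+\tfrac{X_e}2\big)\prod_w\big(1+\tfrac{X_w}2\big)\,\Big|\,X_u,X_v\Big]=c\Big(1+\beta\,\frac{X_u+X_v}2\Big),$$
where $c=1+\gamma(d-2)/4$ and $\beta=\gamma/c\in(0,1/2]$. Hence $Z_{G(\Gamma)}(1/2)=c^{|E(\Gamma)|}\Phi(\Gamma)$, where
$$\Phi(\Gamma)=\mathbb E\prod_{uv\in E(\Gamma)}\Big(1+\beta\,\frac{\sigma_u+\sigma_v}2\Big)$$
and the $\sigma_u$ are independent signs, each equal to $1$ with probability $3/4$.

If $\Gamma$ is planar with maximum degree at most three, then $G(\Gamma)$ satisfies the restrictions of the theorem. It still does after isolated voters are added. By Lemma 1 and (2), we can compute $\Phi(\Gamma)$ for such $\Gamma$.

*Step 2: removing the degree bound.* Let $\Gamma$ be a loopless plane multigraph without isolated vertices. Replace each vertex of degree $k$ by a path on $k$ vertices, and attach its edges to these vertices in their cyclic order. Call the edges of the new paths *connectors*, and let $s$ be their number. For $\ell\ge1$, obtain $\Gamma_\ell$ by replacing every connector with a path of $\ell$ edges. This graph is planar with maximum degree at most three, so Step 1 computes $\varphi_\ell=\Phi(\Gamma_\ell)$.

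Put
$$B=\begin{pmatrix}1+\beta&1\\1&1-\beta\end{pmatrix},\qquad \Delta=\begin{pmatrix}3/4&0\\0&1/4\end{pmatrix}.$$
Summing over the inner signs of a path of $\ell$ edges leaves the matrix $(B\Delta)^\ell\Delta^{-1}$ between its ends. Use this expression to define $\varphi_0$ as well. For $\ell=0$, the matrix $\Delta^{-1}$ forces the $k$ copies of a vertex to agree, and it cancels $k-1$ of their $k$ probability factors. Thus $\varphi_0=\Phi(\Gamma)$.

Since $\det(B\Delta)=-3\beta^2/16<0$, the matrix $B\Delta$ has distinct nonzero real eigenvalues $\lambda_1,\lambda_2$. Therefore
$$\varphi_\ell=\sum_{j=0}^s c_j\big(\lambda_1^j\lambda_2^{s-j}\big)^\ell\qquad(\ell\ge0),$$
with coefficients $c_j$ independent of $\ell$. Write $\prod_{j=0}^s(x-\lambda_1^j\lambda_2^{s-j})=\sum_\ell\chi_\ell x^\ell$. Then $\sum_\ell\chi_\ell\varphi_\ell=0$ and $\chi_0\ne0$. So $\varphi_1,\dots,\varphi_{s+1}$ give $\varphi_0$ in polynomial time, using exact arithmetic in the fixed field $\mathbb Q(\lambda_1)$.

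*Step 3: counting independent sets.* Let $\Gamma$ be the 3-regular input graph, with $k$ vertices and $m$ edges. Let $A_{j,j'}$ be the probability that exactly $j$ edges have two positive ends and exactly $j'$ have two negative ends. Replacing every edge by $r$ parallel edges gives a planar multigraph $\Gamma^{(r)}$ with
$$\Phi(\Gamma^{(r)})=\sum_{0\le j,j'\le m}A_{j,j'}\big((1+\beta)^j(1-\beta)^{j'}\big)^r .$$
The bases are nonzero and distinct. Indeed, the valuation of a base at a prime dividing the reduced denominator of $\beta$ determines $j+j'$, and its size then determines $j$. By Step 2, we can compute the left side for $r=1,\dots,(m+1)^2$ and solve this Vandermonde system.

The positive vertices form an independent set of size $x$ iff $j=0$ and $j'=m-3x$. Each such set has probability $3^x/4^k$. The number of independent sets is therefore $\sum_x4^k3^{-x}A_{0,m-3x}$. ∎

### A.2 Proofs for Section 4

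**Proof of Lemma 2.** The first bound is Hoeffding's inequality applied to the blocks.

For the second, let $\Lambda(\theta)=\ln\mathbb Ee^{\theta(S-\mathbb ES)}$, $x=\tau-\mathbb ES$ and $v=\operatorname{Var}S\ge\alpha\nu$. Under the law $\mathbb Q_\theta$ obtained by tilting with $e^{\theta S}$, the blocks remain independent and bounded. Hence $\Lambda''$ and $|\Lambda'''|$ are $O(\nu)$ everywhere. The single uniform votes give $\Lambda''\ge\alpha\nu/\cosh^2(1)\ge\alpha\nu/3$ on $[-1,1]$. So $\Lambda'(\theta)=x$ for some $\theta$ with $|\theta|\le3\delta/(\alpha\nu)\le1$.

Taylor's formula gives $x=v\theta+O(\nu\theta^2)$ and $\Lambda(\theta)=v\theta^2/2+O(\nu|\theta|^3)$. Thus
$$\Lambda(\theta)-\theta x=-\frac{x^2}{2v}+\frac{(v\theta-x)^2}{2v}+O(\nu|\theta|^3)=-\frac{\delta^2}{2v}+O\Big(\frac{\delta^3}{\nu^2}\Big).$$
Since $\mathbb P(S=\tau)=e^{\Lambda(\theta)-\theta x}\,\mathbb Q_\theta(S=\tau)$, it remains to show that $\mathbb Q_\theta(S=\tau)=\Omega(1/\sqrt\nu)$.

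Under $\mathbb Q_\theta$, the mean of $S$ is $\tau$. Set aside the single votes that were uniform before tilting. By Chebyshev's inequality, the remaining sum is within $O(\sqrt\nu)$ of its mean with probability at least $1/2$. In that case, $S=\tau$ requires a number of positive votes among those set aside that is within $O(\sqrt\nu)$ of its expectation. This number is an integer by the parity assumption. Now apply (B). ∎

**Proof of Theorem 2.** Computing the size of a maximum cut of a simple graph is NP-hard [Garey et al., 1976]. Let $\Gamma$ consist of two disjoint copies of the input graph, with isolated vertices removed. Let $m$ be its number of edges, which we may assume large, and let $c^*$ be the size of its maximum cut. For signs $\sigma$ on its vertices, define the integer
$$b(\sigma)=\sum_{uv\in E(\Gamma)}\frac{\sigma_u+\sigma_v}2 .$$
Some maximum cut has $b(\sigma)=0$: take opposite optimal signs on the two copies.

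*The network.* Put $\kappa=2q-1<\bar p$, and fix $d'$ with $p':=p(d')>\kappa$. Let $C=\lceil6/\varepsilon\rceil$ and $r=m^C$. Fix an integer $A\ge d+2$. If $\kappa>0$, require also that $p'A\ge d'$ and $(p'/\kappa-1)A\ge d+2$. The network has four parts.

- (a) A proxy for each vertex of $\Gamma$, and $mr$ links for each edge.
- (b) A proxy $o$ and $r$ further proxies, each joined to $o$ by one link.
- (c) If $\kappa>0$, a set of $d'$ proxies called *hubs*, and $N=Am^2r$ delegators whose out-neighbours are the hubs. If $\kappa=0$, this part is empty and $N=0$.
- (d) Isolated voters, including $i$. They bring the total to $n=\lceil p'N/\kappa\rceil$ if $\kappa>0$, and to $n=Am^2r$ if $\kappa=0$.

For large $m$, parts (a) and (b) and the hubs contain at most $dm^2r$ voters. So at least $2m^2r$ voters are isolated, and $n=\Theta(m^2r)$. All out-degrees lie in $\{0,d,d'\}$.

Let $S=\sum_{v\ne i}X_v$. Voter $i$ is critical iff $S=\tau$, where
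$$\tau=2\lfloor qn\rfloor-(n-1)=\kappa n+O(1)=p'N+O(1).$$

*Conditioning.* The *core* consists of the vertex proxies, $o$ and the hubs. It has $O(m)$ voters. Condition on their votes. Write $\sigma$ for the votes of the vertex proxies and $j$ for the number of hubs voting against.

The remaining voters other than $i$ form independent blocks of size at most $d$. These are the links of (a), the links of (b) each with its further proxy, and single voters. Lemma 2 applies to their sum, with target $\tau$ minus the sum of the core votes. This target has the required parity. By (1),
$$\mathbb E[S\mid\text{core}]-\tau=2\gamma mr\,b(\sigma)+\gamma rX_o-\frac{2jp'N}{d'}+O(m).\tag{3}$$

*Case 1: $j\ge1$ or $b(\sigma)\ne0$.* If $j\ge1$, the third term of (3) has absolute value at least $2m^2r$, and the first at most $m^2r$. If $j=0$, the first term has absolute value at least $2\gamma mr$. Either way, (3) has absolute value at least $\gamma mr$. By Lemma 2, the conditional probability of $S=\tau$ is $e^{-\Omega(r)}$.

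*Case 2: $j=0$ and $b(\sigma)=0$.* Here $\delta=\gamma r+O(m)$. By (1), the sum of the votes in a link of (a) has second moment $1+(d-2)(1+2\gamma)$, whatever $\sigma$ is. Its squared mean is $0$ if the edge is cut and $4\gamma^2$ otherwise. The variances of the other blocks depend on neither $\sigma$ nor, by symmetry, $X_o$. Hence
$$\operatorname{Var}(S\mid\text{core})=v_0+4\gamma^2mr\cdot\operatorname{cut}(\sigma),$$
where $v_0=\Theta(m^2r)$ is the same throughout this case and is computable in polynomial time. Define
$$I(c)=\frac{\gamma^2r^2}{2(v_0+4\gamma^2mrc)}\qquad(0\le c\le m).$$
Lemma 2 gives
$$\ln\mathbb P(S=\tau\mid\text{core})=-I(\operatorname{cut}(\sigma))+O\Big(\frac{rm}n+\frac{r^3}{n^2}+\ln n\Big)=-I(\operatorname{cut}(\sigma))+O\Big(\frac r{m^4}\Big).$$

*Recovering the cut.* The function $I$ is decreasing and is $O(r/m^2)$. Each assignment of the core has probability $2^{-O(m)}$, and $m=O(r/m^4)$. Some assignment in Case 2 has cut size $c^*$, and its contribution exceeds that of all of Case 1. Therefore
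$$\ln\mathcal M_i=-I(c^*)+O(r/m^4).$$
An approximation within a factor $\exp(n^{1-\varepsilon})$ satisfies the same estimate, because $n^{1-\varepsilon}=O(m^{(C+2)(1-\varepsilon)})=O(r/m^4)$.

On the other hand, $I(c)-I(c+1)=\Omega(r/m^3)$ for $0\le c<m$. For large $m$, then, $c^*$ is the integer $c\in[0,m]$ for which $-I(c)$ is closest to the logarithm of the approximation. ∎

### A.3 Proofs for Section 5

On an acyclic network, the chosen delegations form a forest $F$, and all voters in a tree share the vote of its root. Given $F$, the roots vote independently. Under $\mathbb P$ they vote uniformly. Under $\mathbb P_y$, the root of a tree with $s$ voters is in favour with probability $z^s/(1+z^s)\ge1/2$. We write $Z=Z_G$.

**Proof of Lemma 3.** Number the voters so that arcs go from smaller to larger numbers, and put $\ell_j(x)=\sum_{u>j}P_{ju}x_u$. Given $X_{j+1},\dots,X_n$, voter $j$ is in favour with probability $(1+\ell_j(X))/2$.

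Fix $\zeta\in\mathbb C$ with $|\zeta|>1$. Define polynomials $Q_j$ in $x=(x_{j+1},\dots,x_n)$ by $Q_0=1$ and
$$Q_j(x)=\zeta\,\frac{1+\ell_j(x)}2\,Q_{j-1}(1,x)+\frac{1-\ell_j(x)}2\,Q_{j-1}(-1,x).\tag{4}$$
This recursion sums over $X_1,\dots,X_n$ in turn, so $Q_n=\mathbb E\,\zeta^Y$.

We show by induction that $Q_j(x)\ne0$ whenever all coordinates of $x$ have positive real part. Fix such an $x$. By induction, the polynomial $s\mapsto Q_{j-1}(s,x)$ has no zero with positive real part. Each of its zeros is thus at least as far from $1$ as from $-1$. Factoring it gives
$$|Q_{j-1}(1,x)|\ge|Q_{j-1}(-1,x)|,\qquad Q_{j-1}(1,x)\ne0.$$
Since $\operatorname{Re}\ell_j(x)\ge0$, we also have $|1+\ell_j(x)|\ge|1-\ell_j(x)|$ and $1+\ell_j(x)\ne0$. The first term of (4) is therefore strictly larger in modulus than the second. This completes the induction.

So $g(\zeta)=\mathbb E\,\zeta^Y$ has no zero with $|\zeta|>1$. Reversing all votes shows that $g(\zeta)=\zeta^ng(1/\zeta)$. Also $g(0)\ge2^{-n}$, since all roots may vote against. Hence the zeros $\zeta_1,\dots,\zeta_n$ of $g$ have modulus one. Finally,
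$$\operatorname{Var}_yY=\Big(z\frac{d}{dz}\Big)^2\ln g(z)=\sum_{j=1}^n\frac{-z\zeta_j}{(z-\zeta_j)^2}\le\frac{nz}{(z-1)^2}.\qquad∎$$

**Proof of Lemma 4.** *The identity.* Given $F$, the expectation of $\prod_{v\in U}X_v$ is $1$ if $U$ meets every tree in an even number of voters, and $0$ otherwise. In a forest, $f\mapsto\partial f$ is a bijection from sets of arcs to such sets $U$. Thus
$$\mathbb E\Big[\prod_v(1+yX_v)\,\Big|\,F\Big]=\sum_{f\subseteq F}y^{|\partial f|}.\tag{5}$$
As $y^{|\partial f|}\,\mathbb P(f\subseteq F)=\omega_y(f)$, averaging over $F$ proves the identity.

*From $\pi_y$ to $\mathbb P_y$.* Draw $f$ from $\pi_y$. Extend it to a forest $F$ by letting each voter with $f(v)=v$ act independently according to her original law. The pair $(f,F)$ has probability $y^{|\partial f|}\mathbf 1[f\subseteq F]\,\mathbb P(F)/Z(y)$. By (5), $F$ has the same law as under $\mathbb P_y$. It remains to draw the votes of the roots as described above.

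*A Markov chain for $\pi_y$.* With probability $1/2$, do nothing. Otherwise, choose a uniformly random voter $v$ and resample $f(v)$ from $\pi_y$, conditionally on the other values. This chain is irreducible and reversible. Let $\mathsf K$ be its transition matrix.

Put $\hat P_{vv}=1$ and $\hat P_{vu}=P_{vu}$ for $u\ne v$, so that $1\le\sum_u\hat P_{vu}\le2$. Changing $f(v)$ from $u$ to a different value $u'$ replaces $\partial f$ by $\partial f\,\triangle\,\{u,u'\}$. Hence, whatever the other values are,
$$\tfrac12y^2\hat P_{vu}\le\pi_y\big(f(v)=u\mid\text{other values}\big)\le y^{-2}\hat P_{vu}.\tag{6}$$

We use the following bound of Sinclair [1992] for irreducible reversible chains with holding probability at least $1/2$. Suppose that each ordered pair $(f,g)$ of states is joined by a path of at most $L$ transitions. Suppose also that, for every transition $(h,h')$, the sum of $\pi_y(f)\pi_y(g)$ over the pairs whose path uses it is at most $\rho\,\pi_y(h)\mathsf K(h,h')$. Then the chain started at $f_0$ is within distance $\delta$ of $\pi_y$ after $\lceil\rho L\ln(1/(\delta\pi_y(f_0)))\rceil$ steps.

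*The paths.* Given $f$ and $g$, form a multigraph $H$ on $V$. It has an edge $\{f(v),g(v)\}$, labelled $v$, for each $v$ with $f(v)\ne g(v)$. Its set of odd-degree vertices is $O=\partial f\,\triangle\,\partial g$. Decompose its edges into an ordered list of trails, each either closed or with both ends in $O$, by a rule that depends only on the labelled multigraph $H$. Traverse the trails in order. At the edge labelled $v$, switch the value of $v$ from $f(v)$ to $g(v)$. This path has at most $n$ transitions.

Suppose that it uses the transition $(h,h')$, which switches $v$ to the value $u$. Let $\bar h$ agree with $f$ on the voters already switched in $h$, and with $g$ elsewhere. In particular, $\bar h(v)=u$. The transition and $\bar h$ determine $H$, hence the order of switching, hence the voters switched before $v$, and hence $(f,g)$.

Let $U$ be the set of vertices incident to an odd number of the edges already traversed. Then $\partial h=\partial f\,\triangle\,U$ and $\partial\bar h=\partial g\,\triangle\,U$. Each vertex of $O$ lies in exactly one of $\partial f,\partial g$, and in exactly one of $\partial h,\partial\bar h$. Outside $O$, the set $U$ contains at most the two ends of the unfinished trail. Therefore
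$$|\partial h|+|\partial\bar h|\le|\partial f|+|\partial g|+4 .$$
The pairs $(f,g)$ and $(h,\bar h)$ use the same multiset of arcs, so $\pi_y(f)\pi_y(g)\le y^{-4}\pi_y(h)\pi_y(\bar h)$.

Sum this over all $\bar h$ with $\bar h(v)=u$. By (6), the load on the transition is at most $y^{-6}\pi_y(h)\hat P_{vu}$. Again by (6), $\mathsf K(h,h')\ge y^2\hat P_{vu}/(4n)$. We may thus take $\rho=4ny^{-8}$. The identity map has probability $1/Z(y)\ge2^{-n}$. Starting there, $O(n^2y^{-8}(n+\ln(1/\delta)))$ steps suffice. ∎

**Proof of Lemma 5.** Put $\eta=q-q^*\in(0,1/2)$ and $a=1-q^*=(1-\bar p)/2>0$. Every voter casts each of the two direct votes with probability at least $a$.

*Step 1: the tilt.* Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta Y}$. For $y=\tanh(\theta/2)$ we have $z=e^\theta$, so $\Lambda'(\theta)=\mathbb E_yY$ and $\Lambda''(\theta)=\operatorname{Var}_yY$.

The tally $Y$ is at most the number of voters who do not vote directly against. That number is a sum of $n$ independent indicators, each of mean at most $q^*$. Hoeffding's lemma gives $\Lambda(\theta)\le\theta q^*n+\theta^2n/8$ for $\theta\ge0$. In particular,
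$$\Lambda(4\eta)\le n(4\eta q-2\eta^2)\le qn(4\eta-2\eta^2).$$
Let $\theta_-=2\eta^2$. Since $\Lambda$ is convex and $\Lambda(\theta_-)\ge0$,
$$\Lambda'(\theta_-)\le\frac{\Lambda(4\eta)-\Lambda(\theta_-)}{4\eta-2\eta^2}\le qn<t .$$

In the other direction, $\mathbb P(Y=n)\ge2^{-n}$. Let $\theta_+=2\ln2/(1-q)$. For large $n$,
$$\Lambda'(\theta_+)\ge\frac{\Lambda(\theta_+)}{\theta_+}\ge n\Big(1-\frac{\ln2}{\theta_+}\Big)=\frac{1+q}2\,n\ge t .$$

Put $y_\pm=\tanh(\theta_\pm/2)$. Some $y^*\in[y_-,y_+]$ then satisfies $\mathbb E_{y^*}Y=t$. If $|y-y^*|\le1/n$, the corresponding values of $\theta$ differ by $O(1/n)$. By Lemma 3, $\Lambda''=O(n)$ between them. Hence
$$\mathbb E_yY=t+O(1),\qquad\operatorname{Var}_yY=O(n).\tag{7}$$

*Step 2: many voters act alone.* Let $K$ be the number of voters other than $i$ who form a one-vertex tree of $F$. Condition on the vector of final votes $X=x$. The tilt depends only on $X$, so this conditional law is the same under $\mathbb P$ and $\mathbb P_y$.

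By acyclicity, $X=x$ holds iff every voter $v$ either votes $x_v$ directly or delegates to some $u$ with $x_u=x_v$. This is a product event, so the actions remain independent. Conditionally, each voter votes directly with probability at least $a$. Also, $v$ does not delegate to $u$ with probability at least $a/(a+P_{vu})\ge e^{-P_{vu}/a}$. Since $\sum_{u,v}P_{vu}\le n$, Jensen's inequality gives
$$\mathbb E_y[K\mid X]\ge\sum_u a\exp\Big(-\frac1a\sum_vP_{vu}\Big)-1\ge ae^{-1/a}n-1 .$$
Put $c_1=ae^{-1/a}/3$. For large $n$, this expectation is at least $2c_1n$. As $K\le n$, it follows that $\mathbb P_y(K\ge c_1n\mid X)\ge c_1$. Since $\mathbb P_y(X_i=1)\ge1/2$,
$$\mathbb P_y(X_i=1,\ K\ge c_1n)\ge c_1/2.\tag{8}$$

*Step 3: hitting the quota.* Let $\mathcal F$ record the forest and the votes of everybody except these $K$ voters. It determines $X_i$ and $K$. Given $\mathcal F$, the tally is a constant plus a $\mathrm{Bin}(K,(1+y)/2)$ variable.

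The variance of $\mathbb E_y[Y\mid\mathcal F]$ is at most that of $Y$. By (7) and Chebyshev's inequality, there is a constant $A$ such that
$$\big|\mathbb E_y[Y\mid\mathcal F]-t\big|\le A\sqrt n$$
except with probability at most $c_1/4$. With probability at least $c_1/4$, this inequality and the event in (8) both hold. In that case, (B) gives $\mathbb P_y(Y=t\mid\mathcal F)=\Omega(1/\sqrt n)$. ∎

**Proof of Theorem 3.** Networks of bounded size are handled by enumeration, and we may assume $\varepsilon\le1$. Delete the arcs leaving $i$. This does not change $\mathcal M_i$, because criticality depends only on the other voters' actions.

Let $\mathcal E$ be the event that $i$ is critical and votes in favour, so that $\mathcal M_i=2\mathbb P(\mathcal E)$. We have
$$\{X_i=1,\ Y=t\}\subseteq\mathcal E\subseteq\{Y\ge t\}.$$
The variable $\xi_y=\mathbf 1_{\mathcal E}\,z^{t-Y}$ therefore lies in $[0,1]$. It can be evaluated in polynomial time from a delegation partition. By the definition of $\mathbb P_y$,
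$$\mathcal M_i=R(y)\,\mathbb E_y\xi_y,\qquad\text{where}\quad R(y)=\frac{2Z(y)}{(1+y)^t(1-y)^{n-t}}.\tag{9}$$

*Estimating $R$.* Let $y_j=(1-1/n)^j$ for $0\le j\le J:=\lceil\ln(1/y_-)\rceil n$. Then $y_J\le y_-$, and $y_J$ is bounded below by a positive constant. By Lemma 4,
$$Z(y_0)=\prod_v\big(1+p(d_v)\big),\qquad\frac{Z(y_{j+1})}{Z(y_j)}=\mathbb E_{f\sim\pi_{y_j}}\big[(1-1/n)^{|\partial f|}\big].$$
The variable in brackets lies in $[1/4,1]$. By Hoeffding's inequality, polynomially many samples estimate all $J$ ratios within a factor $e^{\varepsilon/(2J)}$, with probability at least $0.9$. Multiplying them gives every $R(y_j)$, $1\le j\le J$, within a factor $e^{\varepsilon/2}$.

*Choosing the tilt.* Let $y$ be the point among $y_1,\dots,y_J$ with the smallest estimate of $R$. Consecutive points differ by at most $1/n$, so some $y_j$ with $j\ge1$ is within $1/n$ of the number $y^*$ of Lemma 5. For this point, $\mathbb E_{y_j}\xi_{y_j}\ge c/\sqrt n$. Since $R(y)\le e^{\varepsilon}R(y_j)$, equation (9) yields $\mathbb E_y\xi_y\ge c/(e\sqrt n)$.

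*Estimating the measure.* As $\operatorname{Var}_y\xi_y\le\mathbb E_y\xi_y$, the average of $O(\sqrt n/\varepsilon^2)$ samples of $\xi_y$ is within a factor $e^{\varepsilon/2}$ of its mean, with probability at least $0.9$. Return this average multiplied by the estimate of $R(y)$. By (9), the result is within a factor $e^\varepsilon$ of $\mathcal M_i$.

Lemma 4 supplies all the samples in polynomial time, with total variation errors summing to at most $0.05$. The success probability is at least $3/4$. ∎

**Proof of Proposition 1.** There is $\varepsilon_0>0$ such that approximating the minimum size $\operatorname{vc}(\Gamma)$ of a vertex cover of a 3-regular graph $\Gamma$ within a factor $1+\varepsilon_0$ is NP-hard [Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006]. We reduce from this problem. Assume $\eta\le1/2$, and put $\lambda=q/(1-q)>1$.

*Isolated voters impose a tilt.* For a network $H$ on $h$ voters, let $T=(1-q)Y-qY^-$, counted within $H$. Add $N+1$ isolated voters, including $i$, where $qN$ is an integer and $N=\Theta(h^2)$. Voter $i$ is critical iff exactly $qN+j$ of the other added voters are in favour, where $j=\lfloor q-T\rfloor$.

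We have $|j|\le h+1$. For large $h$, multiplying the ratios of consecutive binomial coefficients gives $\binom N{qN+j}=\binom N{qN}\lambda^{-j}e^{O(j^2/N)}$. Hence
$$\mathcal M_i=\Theta(1)\cdot2^{-N}\binom N{qN}\,\mathbb E\lambda^T.\tag{10}$$
In $\lambda^T$, a supporter contributes the factor $\alpha=\lambda^{1-q}$, an abstainer the factor $1$, and an opponent a factor in $(0,1)$. Here $1<\alpha\le(1-q)^{-(1-q)}\le e^{1/e}<2$.

*The network $H$.* Let $\Gamma$ have $k$ vertices and $m=3k/2$ edges. For each vertex $u$, create two voters $u,u'$, each the only out-neighbour of the other. For each edge $e=uv$, create a voter $e$ with out-neighbours $u$ and $v$, and $L$ *followers* whose only out-neighbour is $e$.

The expected factor of a follower depends only on $X_e$. Its value $\phi$ for $X_e=1$ is strictly larger than its other two values. Choose the constant $L$ so that the $L$-th powers of these two values are at most $\eta\phi^L$.

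*Edges.* Condition on $X_u$ and $X_v$, and let $x$ be the probability that $X_e=1$. The expected factor of $e$ and her followers, divided by $\phi^L$, lies in $[x,\,2x+\eta]$. If $u$ or $v$ is a supporter, then $x\ge1/2$, and this quantity is within a factor $4$ of $1$. Otherwise $x=\eta/2$, and it is within a factor $4$ of $\eta$.

*Vertices.* The factor of a pair $u,u'$ is at most $4$. Its expectation restricted to the event $X_u=1$ lies in $[\eta/4,4\eta]$. Indeed, this event has probability at most $\eta$, and it contains the case where $u$ votes in favour and $u'$ delegates. Its expectation restricted to $X_u\ne1$ lies in $[1/4,4]$, because both voters delegate, and so abstain, with probability at least $1/4$.

*Recovering the cover.* Sum over the set $U$ of vertices $u$ with $X_u=1$. Then $\mathbb E\lambda^T/\phi^{Lm}$ is within a factor $4^{k+m}=2^{5k}$ of
$$\sum_U\eta^{|U|+\operatorname{unc}(U)},$$
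where $\operatorname{unc}(U)$ counts the edges with no end in $U$. The smallest exponent is $\operatorname{vc}(\Gamma)$, since each uncovered edge can be covered by adding one vertex. So $\mathbb E\lambda^T/\phi^{Lm}$ is within a factor $2^{6k}$ of $\eta^{\operatorname{vc}(\Gamma)}$.

By (10), for large $k$, an approximation of $\mathcal M_i$ within a factor $2$ gives $\operatorname{vc}(\Gamma)$ up to an additive error of $7k/\log_2(1/\eta)$. As $\operatorname{vc}(\Gamma)\ge m/3=k/2$, this is an approximation within a factor $1+\varepsilon_0$ once $\eta$ is at most a suitable absolute constant $\eta_0$. ∎
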